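# Randomized neural networks recover the whole solution set of a semilinear elliptic equation at a near-optimal rate, without non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for nonlinear elliptic problems usually concern one solution with an invertible linearization. Hu, Li, Xu and Ying recently gave such an estimate for randomized neural networks. We remove the non-degeneracy assumption for nonlinearities that are polynomial or entire in the unknown, with coefficients in $H^k$. From $m$ random neurons and $m$ uniform sampling points, all solutions in a given ball are recovered in $H^2$, with no spurious ones, at the rate $m^{-k/n}$ up to logarithms. The solutions need not be isolated, and the solution set may have arbitrary singularities. The main ingredient is a single rule that recovers the real zero set of any analytic map from a perturbation of the map, with an error linear in the perturbation. The exponent $k/n$ is optimal, and no rate is possible for general $C^\infty$ nonlinearities.

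**Keywords:** Randomized neural networks, Multiple solutions, Degenerate solutions, Resolution of singularities

## 1. Introduction

Semilinear elliptic equations describe equilibria in phase separation, population dynamics and stellar structure, and they often have many solutions. We consider

$$-\Delta u=\lambda f(x,u)\ \text{ in }\Omega\subset\mathbb R^n,\qquad u=0\ \text{ on }\partial\Omega,\qquad n\le 3. \tag{1}$$

Hu, Li, Xu and Ying [1] search for multiple solutions of (1) by least-squares collocation with $m$ random neurons and $m_\Omega$ random points. Their main theorem concerns one non-degenerate solution $u^*\in H^{k+2}$ and a nearby discrete minimizer $u^*_{md}$. It states that, in mean,

$$\|u^*-u^*_{md}\|_{H^2}^2\lesssim m^{-\frac{2k-n}{2k+1}}+m^{\frac32+\frac3{2k+1}}\,m_\Omega^{-1/2}. \tag{2}$$

The order of the error in (2) is below $1/2$ for every $k$, and balancing the two terms takes more than $m^4$ points. Moreover, non-degeneracy fails in many problems with multiple solutions. It fails at folds and bifurcation points. For an autonomous equation on a disc it fails at every non-radial solution, because the angular derivative solves the linearized problem.

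For approximation alone, better rates are known. Fu and Wang [2] obtain $(m/\log m)^{-k/n}$ with random sigmoidal features; see also [3, 4]. Random-feature collocation for linear equations is analysed in [5, 6], and kernel collocation for nonlinear equations under a stability assumption in [7].

Singular solutions have a separate literature. Simple folds and bifurcations are treated by Brezzi, Rappaz and Raviart [8], and extended systems and numerical Lyapunov–Schmidt reduction are developed in [9, 10]. Deflation regularizes a given singular zero of a finite system [11, 12, 13], and Zeng [14] treats manifolds of zeros under a rank condition. These are local results. To our knowledge, no earlier result keeps the full discretization order for a whole solution set with arbitrary singularities.

Let $S$ be the set of solutions of (1) in $H^2\cap H_0^1$, and let $S_R=\{u\in S:\|u\|_{H^2}\le R\}$. The error of a computed set $\widehat S$ is

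$$\operatorname{err}_R(\widehat S)=\max\Big\{\sup_{u\in S_R}\operatorname{dist}_{H^2}(u,\widehat S),\ \sup_{v\in\widehat S}\operatorname{dist}_{H^2}(v,S)\Big\},$$

with $\sup\emptyset=0$ and $\operatorname{dist}(\cdot,\emptyset)=\infty$. The two terms measure missed and spurious solutions. Our contributions are the following.

1. For $f$ polynomial or entire in $u$ and any $m_\Omega\ge m$, we construct a set $\widehat S_m$ of networks such that, with high probability,
$$\operatorname{err}_R(\widehat S_m)\le C\big(m^{-1}\log^{2n+4}m\big)^{k/n}.$$
Nothing is assumed about the linearizations or the structure of $S$. This is the main result, Theorem 9.
2. The proof rests on a finite-dimensional result, Theorem 8. It recovers real analytic zero sets with Lipschitz accuracy, whereas the Łojasiewicz inequality gives only Hölder accuracy.
3. For isolated solutions, however degenerate, singular value decompositions and Gauss–Newton steps attain the same rate (Theorem 6). Under the assumptions of [1] on $f$ and $u^*$, so does the regularized least-squares minimizer (Theorem 4).
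4. The exponent $k/n$ is optimal, and analyticity cannot be weakened to smoothness.

We keep the activation and the uniform distributions of [1], but use a larger parameter range, a small ridge penalty and a smooth boundary. The rule for general solution sets searches through a countable list. It establishes the attainable accuracy, and we make no claim about its cost.

Section 2 reduces (1) to a finite system. Section 3 analyses the discretization. Section 4 proves the main theorem, and Section 5 gives examples showing its limits.

## 2. Model description

### 2.1. Assumptions

Throughout, $\Omega$ is a bounded connected $C^\infty$ domain and $k\ge2$ is an integer. We write $\|\cdot\|$ for the norm of $H^2(\Omega)$ and for the operator norm on this space. Let $X=H^2\cap H_0^1$, let $T=(-\Delta)^{-1}:L^2\to X$, and put $\mathcal N(v)=\lambda f(\cdot,v)$. The operator $T$ is bounded from $H^l$ to $H^{l+2}$ for $l\ge0$, and (1) reads $u=T\mathcal N(u)$. Constants $c,C>0$ never depend on $m$ or $m_\Omega$.

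Unless otherwise stated, we assume:

**(H)** $f(x,s)=\sum_{j\ge0}a_j(x)s^j$ with real $a_j$, and $\sum_j\|a_j\|_{H^k}r^j<\infty$ for every $r>0$.

This covers all polynomials with $H^k$ coefficients, as well as $e^s$. For $2\le l\le k$ the space $H^l$ is a Banach algebra. Hence $\mathcal N$ is an entire map of complex $H^l$ into itself, bounded on bounded sets. Real linear operators are extended complex-linearly.

### 2.2. Reduction to a finite system

We use a global form of the classical Lyapunov–Schmidt reduction. Fix $R>0$, and let $\Lambda\ge1$ bound $\|\mathcal N(v)\|$ and $\|\mathcal N'(v)\|$ on the complex ball $\|v\|\le R+3$. A *coarse space* is a subspace of $X\cap C^\infty(\overline\Omega)$, of finite dimension $d\ge1$, whose $H^2$-orthogonal projection $\Pi$ satisfies

$$\|(I-\Pi)T\|\le\frac1{4\Lambda}. \tag{3}$$

Section 3.2 shows that a random network of large fixed width provides one. Fix a coarse space, identify it isometrically with $\mathbb R^d$, and set

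$$\mathcal B=\{z\in\mathbb C^d:|z|<R+2\},\quad B=\{z\in\mathbb R^d:|z|<R+1\},\quad K=\{z\in\mathbb R^d:|z|\le R\}.$$

**Theorem 1.** *For $z\in\mathcal B$, the equation $u=z+(I-\Pi)T\mathcal N(u)$ has a unique solution $u(z)$ with $\|u(z)\|\le R+3$. Put*

$$U(z)=T\mathcal N(u(z)),\qquad g(z)=z-\Pi U(z)=u(z)-U(z).$$

*The maps $u,U,g$ are holomorphic and bounded on $\mathcal B$, and real at real points. The function $\mathcal N(u(z))$ is bounded in $H^k$, uniformly on $\mathcal B$. On $Z=\{z\in B:g(z)=0\}$ the map $U$ is injective, and*

$$S_R\subset U(Z\cap K),\qquad U(Z)\subset S. \tag{4}$$

*Proof.* By (3), the right-hand side of the equation is a $\frac14$-contraction of the ball $\|u\|\le R+3$. Its iterates starting from $z$ are holomorphic in $z$ and converge uniformly. This gives $u,U,g$.

The map $g$ is bounded with values in a finite-dimensional space of smooth functions. Since $u=g+T\mathcal N(u)$, a bound for $u$ in $H^l$ with $2\le l\le k$ implies one in $H^{l+2}$. The $H^k$ bound follows.

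If $z\in Z$, then $u(z)=U(z)\in S$ and $\Pi U(z)=z$. Conversely, $u^*\in S_R$ solves the fixed-point equation with $z=\Pi u^*\in K$. Thus $u(z)=U(z)=u^*$. ∎

By Cauchy's estimates, $U$ is Lipschitz on $B$. We also use the Łojasiewicz inequality [15, Section 6]. For any real analytic map $g$ on $B$ with zero set $Z$, there are $C,\eta_0>0$ and $\theta\in(0,1]$ such that

$$\operatorname{dist}(z,Z\cap K)\le C|g(z)|^\theta\qquad\text{whenever }z\in K,\ |g(z)|\le\eta_0. \tag{5}$$

If $Z\cap K$ is empty, this means that there is no such $z$.

## 3. Numerical methods

### 3.1. Randomized neural networks

Let $\sigma(y)=\tanh(y+\frac12)-\tanh(y-\frac12)$ and $R_0=\max_{\overline\Omega}|x|$. Set

$$M=\big(m/\log^{2n+4}m\big)^{1/n},\qquad \tau=M^{-k-1}.$$

To impose the boundary condition, fix $\omega\in C_c^\infty(\mathbb R^n)$ that is positive in $\Omega$, with $\omega=0$ and $\nabla\omega\ne0$ on $\partial\Omega$. For $p=(w,b)$ let $\phi_p(x)=\omega(x)\sigma(w\cdot x+b)$. Draw $p_1,\dots,p_m$ independently and uniformly from

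$$\Theta=\{|w|\le M/(2R_0)\}\times[-M,M].$$

The networks $v_\zeta=\sum_j\zeta_j\phi_{p_j}$, $\zeta\in\mathbb R^m$, form a space $\mathcal H_m\subset X$. A statement holds *with high probability* if its probability is at least $1-\exp(-c\log^2m)$ for all large $m$.

We use three standard facts.

- **(a)** The poles of $\sigma$ are $\pm\frac12+i\pi(j+\frac12)$, $j\in\mathbb Z$. Since $\pi/2>3/2$, the function $\sigma$ and each of its derivatives are bounded on $\Gamma=\{|\operatorname{Im}y|\le1+|\operatorname{Re}y|\}$.
- **(b)** Suppose a holomorphic map is bounded by $A$ on a complex ball. On the concentric ball of half the radius, it differs from its Taylor polynomial of degree $\nu$ by at most $2^{-\nu}A$.
- **(c)** Let $P$ be a real polynomial of degree at most $\nu$ on a closed real ball of radius $r$. By the Markov–Kellogg inequality, $|\nabla P|\le\nu^2r^{-1}\max|P|$. Hence $|P|\ge\frac12\max|P|$ at all points of the ball within $r/(2\nu^2)$ of a maximum point of $|P|$.

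The next result is of the same type as that of [2], with a larger logarithmic factor. We prove it because our activation and distribution are different and the boundary condition must hold exactly.

**Theorem 2.** *With high probability, for every integer $2\le l\le k$ and every $u\in X\cap H^{l+2}$ there is $\zeta$ such that*

$$\|u-v_\zeta\|+M^{-l}\|u-v_\zeta\|_{H^{l+2}}+\tau|\zeta|\le CM^{-l}\|u\|_{H^{l+2}}.$$

*Proof.* Put $W=M/(4R_0)$ and $\Theta_0=\{|w|=W,\ |b|\le M/2\}$. Consider the closed, convex, symmetric set

$$\mathcal K=\{v_\zeta+e:\ |\zeta|_1\le2,\ \|e\|_{H^{k+2}}\le\tau\}.$$

*Step 1: with high probability, $\phi_p\in\mathcal K$ for all $p\in\Theta_0$.* For $\bar p\in\Theta_0$, take an orthonormal basis $e_1,\dots,e_n$ of $\bar p^\perp$. Define a cell by

$$p(t)=(1+t_0)\bar p+\sum_{i=1}^nt_ie_i,\qquad t\in\mathbb R^{n+1},\quad |t|\le\rho:=\tfrac14(1+R_0^2)^{-1/2}.$$

For large $M$, the cell lies in $\Theta$ and contains the ball of radius $\rho$ about $\bar p$. Thus $O(M^{n+1})$ cells cover $\Theta_0$.

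For complex $|t|<2\rho$ and $x\in\overline\Omega$, we have $p(t)\cdot(x,1)=(1+t_0)s+s'$, with $s$ real and $|t_0|,|s'|\le\frac12$. This number lies in $\Gamma$. So $t\mapsto\phi_{p(t)}\in H^{k+2}$ is holomorphic and bounded by $CM^{k+2}$. By (b), on $|t|\le\rho$ it is within $\tau/3$ of an $H^{k+2}$-valued polynomial $P$ of degree $\nu\le C\log m$.

Cover the real ball $|t|\le\rho$ by $O(\nu^{2n+2})$ subsets of diameter at most $\rho/(2\nu^2)$ and volume at least $c\nu^{-2n-2}$. The map $p(t)$ multiplies volumes by $|\bar p|\ge W$. The image of each subset therefore has probability at least

$$cM^{-n}\nu^{-2n-2}\ge c'm^{-1}\log^2m.$$

By a union bound, with high probability every such image, in every cell, contains some $p_j$.

Let $\ell$ be a real functional of norm one on $H^{k+2}$. Applying (c) to $\ell\circ P$ gives

$$|\ell(\phi_{p(t)})|\le2\max_j|\ell(\phi_{p_j})|+\tau=\sup_{\mathcal K}\ell.$$

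The Hahn–Banach theorem proves the claim.

*Step 2: band-limited functions.* The Fourier transform $\widehat\sigma(\mu)=2\pi\sin(\mu/2)/\sinh(\pi\mu/2)$ has a positive lower bound on $[0,1]$. Write any $|\xi|\le W$ as $\xi=\mu w$, with $|w|=W$ and $\mu\in[0,1]$. Since $\sigma$ is even,

$$\widehat\sigma(\mu)\,\omega(x)\cos(\xi\cdot x+\alpha)=\int_{\mathbb R}\phi_{(w,b)}(x)\cos(\alpha-\mu b)\,db.$$

For $|b|>M/2$ we have $|w\cdot x+b|\ge|b|/2$. This part of the integral thus has $H^{k+2}$ norm at most $CM^{k+2}e^{-M/2}\le\tau$. Step 1 now gives $\omega\cos(\xi\cdot x+\alpha)\in CM\mathcal K$. By Fourier inversion,

$$\omega q\in CM\|\widehat q\|_{L^1}\mathcal K\qquad\text{for real }q\text{ with }\operatorname{supp}\widehat q\subset\{|\xi|\le W\}. \tag{6}$$

*Step 3: Sobolev functions.* Let $\|u\|_{H^{l+2}}=1$. Extend $u$ boundedly to $\mathbb R^n$, with support in a fixed compact neighbourhood of $\overline\Omega$ in which $\omega$ vanishes only on $\partial\Omega$. Put $q=u/\omega$. In boundary coordinates with $\omega=y_n$, we have $q=\int_0^1\partial_nu(y',ty_n)\,dt$. Minkowski's inequality gives $\|q\|_{H^{l+1}}\le C$, and hence $\|\widehat q\|_{L^1}\le C$.

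Take a real even $\chi\in C_c^\infty(\{|\xi|<1\})$ equal to one near zero. Let $A$ be the Fourier multiplier with symbol $\chi_W=\chi(\cdot/W)$. Then

$$\omega Aq-u=(A-I)u+[\omega,A]q.$$

Let $s\in\{2,l+2\}$. The first term has $H^s$ norm at most $CM^{s-l-2}$.

For the second term, write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The gradient of $\chi_W$ is $O(1/M)$ and is supported where $\langle\xi\rangle\asymp M$. So $|\nabla\chi_W(\xi)|\le CM^{s-l-2}\langle\xi\rangle^{l+1-s}$. The mean value theorem and Peetre's inequality yield

$$\langle\xi\rangle^s|\chi_W(\xi')-\chi_W(\xi)|\le CM^{s-l-2}\langle\xi-\xi'\rangle^{l+4}\langle\xi'\rangle^{l+1}.$$

On the Fourier side, the commutator has kernel $c\,\widehat\omega(\xi-\xi')(\chi_W(\xi')-\chi_W(\xi))$, and $\widehat\omega$ decays rapidly. Young's inequality therefore gives $\|[\omega,A]q\|_{H^s}\le CM^{s-l-2}$.

Finally, (6) supplies $\zeta$ with $|\zeta|\le CM$ and $\|\omega Aq-v_\zeta\|_{H^{k+2}}\le CM^{-k}$. ∎

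### 3.2. Collocation

Let $m_\Omega\ge m$. Draw $x_1,\dots,x_{m_\Omega}$ uniformly from $\Omega$, independently of each other and of the neurons. Define

$$|q|_m^2=\frac{|\Omega|}{m_\Omega}\sum_i|q(x_i)|^2,\qquad \mathcal E(\zeta;q)^2=|\Delta v_\zeta+q|_m^2+\tau^2|\zeta|^2.$$

Let $T_mq$ be the network whose coefficients minimize $\mathcal E(\cdot\,;q)$. The operator $T_m$ is linear and uses only the values $q(x_i)$. The stability argument below follows Cohen, Davenport and Leviatan [16].

**Theorem 3.** *There is an event $\mathcal G_m$ of high probability on which, for all $\zeta$, all $q$ and all integers $2\le l\le k$,*

$$\|v_\zeta-T_mq\|\le C\mathcal E(\zeta;q),\qquad \|T_mq\|\le C|q|_m, \tag{7}$$

$$\|T_mq-Tq\|+\min_\zeta\mathcal E(\zeta;q)\le CM^{-l}\|q\|_{H^l}\qquad(q\in H^l). \tag{8}$$

*Proof.* Condition on the neurons. For large $M$, every $x\in\Omega$ lies in a closed ball $B_x\subset\overline\Omega$ of radius $R_0/M$. On the concentric complex ball of twice this radius, $|\operatorname{Im}(w_j\cdot y+b_j)|\le1$.

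Apply (b) to $\sigma^{(i)}(w_j\cdot y+b_j)$ for $i\le2$. Apply Taylor's formula of a large fixed order to $\omega$, $\nabla\omega$ and $\Delta\omega$. It follows that on $B_x$ each $\Delta\phi_{p_j}$ is uniformly within $\tau/\sqrt m$ of a polynomial of degree $\nu\le C\log m$. So $\Delta v_\zeta$ is within $\tau|\zeta|$ of such a polynomial, and (c) gives

$$|\Delta v_\zeta(x)|^2\le CM^n\nu^{2n}\big(\|\Delta v_\zeta\|_{L^2}^2+\tau^2|\zeta|^2\big).$$

Write the form $|\Omega||\Delta v_\zeta(x_i)|^2+\tau^2|\zeta|^2$ in a basis that is orthonormal for $\|\Delta v_\zeta\|_{L^2}^2+\tau^2|\zeta|^2$. This gives independent positive semidefinite matrices with mean $I$ and norm at most $A=Cm/\log^4m$. By the matrix Chernoff inequality [17, Theorem 1.1], their average is at least $\frac12I$, except with probability $m\exp(-m_\Omega/(8A))$. Since $v_\zeta\in X$, we obtain

$$\|v_\zeta\|\le C\|\Delta v_\zeta\|_{L^2}\le C\mathcal E(\zeta;0)\qquad\text{for all }\zeta.$$

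If $\zeta'$ minimizes $\mathcal E(\cdot\,;q)$, then $\mathcal E(\zeta-\zeta';0)\le2\mathcal E(\zeta;q)$. This proves the first bound in (7). The second is the case $\zeta=0$.

Next, divide $\mathbb R^n$ into cubes of side $1/M$. By the scalar Chernoff inequality, with high probability each cube contains at most $2m_\Omega M^{-n}/|\Omega|$ sampling points. Extend $e\in H^l(\Omega)$ by an operator bounded in both $L^2$ and $H^l$. Summing the scaled Sobolev inequality over the cubes gives

$$|e|_m\le C\big(\|e\|_{L^2}+M^{-l}\|e\|_{H^l}\big).$$

Take $\zeta$ from Theorem 2 for $u=Tq$, and let $e=\Delta(v_\zeta-Tq)$. Then $\mathcal E(\zeta;q)\le CM^{-l}\|q\|_{H^l}$, and (8) follows from (7). ∎

The case $l=2$ gives $\|T_m-T\|\le CM^{-2}$. Thus a sufficiently wide random network satisfies (3) with high probability. Once the coarse space is fixed, on $\mathcal G_m$ and for large $m$ we have

$$\|T_m\|\le C,\qquad\|(I-\Pi)T_m\|\le\frac1{2\Lambda}. \tag{9}$$

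### 3.3. Convergence analysis of the least-squares method

The loss of [1], with the ridge penalty added, is $L(\zeta)=\mathcal E(\zeta;\mathcal N(v_\zeta))^2$. Write $\eta(\zeta)=L(\zeta)^{1/2}+M^{-k}$.

**Theorem 4.** *The following statements hold with high probability.*

1. *Assume (H). Every $u^*\in S_R$ is within $CM^{-k}$ of a network with $L(\zeta)\le CM^{-2k}$. Conversely, if $\|v_\zeta\|\le R$ and $\eta(\zeta)\le c$, then $\operatorname{dist}(v_\zeta,S)\le C\eta(\zeta)^\theta$.*
2. *Instead of (H), let $u^*\in S\cap H^{k+2}$ satisfy the assumptions of [1]. That is, $f$ is measurable in $x$ and $C^2$ in $s$, the derivatives $f_s,f_{ss}$ are bounded for $|s-u^*(x)|\le\delta$, and $-\Delta-\lambda f_s(\cdot,u^*)$ is injective on $X$. Then, for a fixed small $r>0$, every minimizer of $L$ subject to $\|v_\zeta-u^*\|\le r$ satisfies $\|v_\zeta-u^*\|\le CM^{-k}$.*

*Proof.* Let $q^*=-\Delta u^*\in H^k$. Almost surely it equals $\mathcal N(u^*)$ at the sampling points. By (8) and the embedding $H^2\subset L^\infty$, the network $T_mq^*$ has error at most $CM^{-k}$ and loss at most $CM^{-2k}$. Under (H), Theorem 1 makes these bounds uniform on $S_R$. For any $v=v_\zeta$, (7) gives $\|v-T_m\mathcal N(v)\|\le C\eta$.

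For the converse in part 1, put $z=\Pi v\in K$ and $u=u(z)$. Then

$$v-U(z)=[v-T_m\mathcal N(v)]+T_m[\mathcal N(v)-\mathcal N(u)]+(T_m-T)\mathcal N(u).$$

Applying $I-\Pi$ turns the left side into $v-u$. By (8) and (9), $\|v-u\|\le C\eta+\frac12\|v-u\|$. Substituting back gives $\|v-U(z)\|\le C\eta$, and so $|g(z)|\le C\eta$. Now apply (5) and (4).

For part 2, put $e=v-u^*$ and $V=\lambda f_s(\cdot,u^*)$. Taylor's formula, (7) and (8) give

$$\|e-T_m(Ve)\|\le C(\eta+\|e\|^2).$$

Choose $V_\varepsilon\in C^\infty(\overline\Omega)$ with $\|V-V_\varepsilon\|_{L^2}\le\varepsilon$. By Hoeffding's inequality, $|V-V_\varepsilon|_m\le2\varepsilon$ with high probability. Hence (7) and (8) give

$$\|(T_m-T)(Ve)\|\le(C\varepsilon+C_\varepsilon M^{-2})\|e\|.$$

The Fredholm alternative gives $\|e\|\le C\|e-T(Ve)\|$. For small $\varepsilon$ and $r$ and large $m$, we conclude that $\|e\|\le C\eta$. At a minimizer, $\eta\le CM^{-k}$. ∎

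**Remark.** Part 1 needs no non-degeneracy, but it multiplies the order by $\theta$. Example 1 shows that $\theta$ can be arbitrarily small. The next section removes this loss.

## 4. Improvements using a two-level method

### 4.1. The computed reduced equation

The coarse space supplies the coordinates $z$, and the fine network supplies the accuracy. Put $J=\lceil k\log_2M\rceil$.

> **Algorithm 1: Two-level reduction**
>
> **Input:** a coarse vector $z$.
>
> 1. Set $u^0=z$.
> 2. For $0\le j<J$, set $u^{j+1}=z+(I-\Pi)T_m\mathcal N(u^j)$.
>
> **Output:** the network $U_m(z)=T_m\mathcal N(u^J)$ and the vector $g_m(z)=z-\Pi U_m(z)$.

All steps use the same linear least-squares matrix. The maps $U_m$ and $g_m$ are entire, and they depend on $f$ only through the functions $f(x_i,\cdot)$.

**Theorem 5.** *On $\mathcal G_m$, for large $m$,*

$$\sup_{z\in\mathcal B}\big(\|U_m(z)-U(z)\|+|g_m(z)-g(z)|\big)\le CM^{-k}.$$

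*Proof.* By (9), the iterates stay in the ball of radius $R+3$. With $u=u(z)$,

$$u^{j+1}-u=(I-\Pi)\big\{T_m[\mathcal N(u^j)-\mathcal N(u)]+(T_m-T)\mathcal N(u)\big\}.$$

Theorem 1, (8) and (9) give $\|u^{j+1}-u\|\le\frac12\|u^j-u\|+CM^{-k}$. Hence $\|u^J-u\|\le CM^{-k}$. For $j=J$, the expression in braces equals $U_m(z)-U(z)$. ∎

### 4.2. Isolated solutions

We apply the determinantal deflation of Hauenstein and Wampler [13] to $g_m$, with a slowly decreasing rank threshold. This kind of deflation adds equations at a singular zero. It is different from the deflation in [1], which repels the iteration from known solutions.

> **Algorithm 2: Refinement of an isolated solution**
>
> **Input:** $z^0\in K$ with $|g_m(z^0)|\le1/M$. Set $H=g_m$.
>
> 1. Let $r$ be the number of singular values of $DH(z^0)$ that exceed $1/\log M$.
> 2. If $r<d$, append all minors of order $r+1$ of $DH$ to $H$, and return to step 1.
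> 3. Starting from $z^0$, iterate $z\mapsto z-DH(z)^+H(z)$, where $+$ denotes the pseudoinverse.
>
> **Output:** $U_m(\widehat z)$, where $\widehat z$ is the limit.

**Theorem 6.** *Let $z^*\in Z\cap K$, and suppose that $u^*=U(z^*)$ is isolated in $S$. There is $\rho>0$ such that, on $\mathcal G_m$ and for large $m$, inputs with $|z^0-z^*|\le\rho$ exist and all give the same output. This output satisfies*

$$\|U_m(\widehat z)-u^*\|\le CM^{-k}.$$

*The same bound holds after $J$ iterations in step 3.*

*Proof.* By Theorem 1, $z^*$ is an isolated real zero of $g$. Put $H_0=g$ and $r_j=\operatorname{rank}DH_j(z^*)$. Obtain $H_{j+1}$ by appending the minors of order $r_j+1$ of $DH_j$.

We first show, as in [13], that some $r_j$ equals $d$. Suppose not. The components of $H_j$ vanish at $z^*$ and generate increasing ideals $I_j$ in the Noetherian ring of analytic germs at $z^*$. Hence $I_{j+1}=I_j$ for some $j$.

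Put $r=r_j$, and choose local coordinates $y$ whose first $r$ members are components of $H_j$. For each component $\psi$, the coefficients of $dy_1\wedge\dots\wedge dy_r\wedge d\psi$ lie in $I_{j+1}=I_j$. So $I_j$ is stable under $\partial/\partial y_i$ for $i>r$. All iterated derivatives of $H_j$ in these directions therefore vanish at $z^*$. Thus $g$ vanishes on $\{y_1=\dots=y_r=0\}$, which has positive dimension. This contradicts isolation.

By Theorem 5, $z^*$ is a valid input for large $m$. For small $\rho$, (5) shows that every valid input within $\rho$ of $z^*$ satisfies $|z^0-z^*|\le CM^{-\theta}$.

By Cauchy's estimates, each derivative of $g_m-g$ is $O(M^{-k})$ on $B$. As long as the computed ranks have been correct, the next computed Jacobian therefore differs from $DH_j(z^*)$ by $O(M^{-\theta})$. For large $M$, the threshold $1/\log M$ exceeds this perturbation and is less than half of every nonzero singular value of $DH_j(z^*)$. By induction, all the finitely many ranks are computed correctly.

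Let $\Phi$ and $\Phi_m$ be the Gauss–Newton maps of the exact and computed final systems. We have $\Phi(z^*)=z^*$ and $D\Phi(z^*)=0$. On a fixed small closed ball about $z^*$, it follows that $|D\Phi|\le\frac14$ and $\|\Phi_m-\Phi\|_{C^1}\le CM^{-k}$.

For large $m$, this ball contains $z^0$, and $\Phi_m$ is a $\frac12$-contraction of it. The fixed point and the $J$-th iterate are within $CM^{-k}$ of $z^*$. Theorem 5 completes the proof. ∎

**Remark.** If all solutions are isolated, then $Z\cap K$ is finite, and by (5) every valid input is close to one of its points. For large $m$, Algorithm 2 then gives exactly one network for each solution in $U(Z\cap K)\supset S_R$.

### 4.3. General zero sets

Deflation at individual points gives no uniform bound along branches that run into a singularity. We therefore parametrize the whole zero set by expressions that depend smoothly on the map.

As a simple case, take $g(z)=(z-a)^2$ and a perturbation $h$ of size $\varepsilon$. The real zeros of $h$ may move by $\sqrt\varepsilon$ or disappear, but the solution of $h'(z)=0$ is within $C\varepsilon$ of $a$. We show that countably many such expressions suffice for all analytic maps, and that a correct one can be selected from $h$.

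Let $E$ be the closure of the real polynomial maps $\mathbb R^d\to\mathbb R^d$ in the supremum norm over the complex ball $|z|\le R+1$. This is a real Banach space in which polynomials with rational coefficients are dense. It contains the maps $g$ and $g_m$ constructed above. In this subsection $g$ is an arbitrary element of $E$, and $Z$ is its zero set in $B$.

A *formula* is a map $\varphi(h,y)$ from a subset of some $E\times\mathbb R^l$, $l\ge0$, to a Euclidean space, built as follows. Start from the polynomial maps of $y$ with rational coefficients and from the evaluation $(h,y)\mapsto h(y)$ on $E\times B$. Then apply these operations finitely many times.

- **(F1)** Form a pair $(\varphi,\psi)$ or a composition $\varphi(h,\psi(h,y))$, on its natural domain.
- **(F2)** Differentiate with respect to a real variable.
- **(F3)** Form $\int_0^1\varphi(h,y,t)\,dt$, wherever the integrand is defined for all $t\in[0,1]$.
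- **(F4)** For a closed ball with rational centre and radius, take the fixed point of $s\mapsto\varphi(h,y,s)$ in that ball. The domain consists of those $(h,y)$ for which this map is defined on the ball, sends it into its interior, and has derivative of norm less than one there.

There are countably many formulas. Each has an open domain, is $C^\infty$ in $(h,y)$, and is real analytic in $y$. For the evaluation map this follows from Cauchy's estimates. The operations preserve these properties: for (F3) use the compactness of $[0,1]$, and for (F4) use the compactness of the ball and the implicit function theorem.

Formulas can also solve regular equations:

**(IF)** *Suppose that $\psi$ is a formula, $\psi(g,y^*,s^*)=0$, and $\partial_s\psi(g,y^*,s^*)$ is invertible. Then the local solution $s(y)$ of $\psi(g,y,s)=0$ equals $\gamma(g,y)$ near $y^*$, for some formula $\gamma$.*

To see this, choose an invertible rational matrix $A$ and a rational $r>0$ such that $|I-A\partial_s\psi(g,y^*,s)|\le\frac12$ for $|s-s^*|\le2r$. Take a ball of radius $r$ whose centre is rational and within $r/4$ of $s^*$. At $(g,y^*)$, the map $s-A\psi$ sends this ball to within $7r/8$ of its centre. So (F4) applies.

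We need the following theorem of Bierstone and Milman [18, Section 3 and Theorem 5.9].

**Resolution of singularities.** *Suppose that an $\mathbb R$-algebra $\mathcal C(O)$ of real analytic functions is given for every open subset $O$ of every Euclidean space. Assume that the class $\mathcal C$ contains the polynomials and is closed under composition, differentiation and local inversion of maps with invertible Jacobian. Assume also that a function in $\mathcal C$ vanishing on $\{y_i=a\}$ is divisible in $\mathcal C$ by $y_i-a$.*

*If $G\in\mathcal C(B)$ is not identically zero, there is a proper $\mathcal C$-map $\pi$ from a $d$-dimensional $\mathcal C$-manifold onto a neighbourhood of $K$ in $B$, a finite composite of blowings-up, with the following property. Near each point, in suitable $\mathcal C$-coordinates, $G\circ\pi$ is a monomial times a nonvanishing function.*

Applying resolution to a class generated by given functions is familiar from o-minimality; see [19]. Here we also have to eliminate all real constants from the resulting charts.

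**Theorem 7.** *For every $g\in E$ there are finitely many formulas $\varphi_i$ and closed boxes $Q_i$ with rational vertices, such that $\varphi_i$ is defined on $\{g\}\times Q_i$ and*

$$Z\cap K\subset\bigcup_i\varphi_i(g,Q_i)\subset Z.$$

*Proof.* If $g=0$, use the identity on small boxes in $B$ that cover $K$. Otherwise, put $G=|g|^2$.

*Step 1: a parametrization with real constants.* Let $\mathcal C(O)$ consist of the functions that are locally of the form $y\mapsto\varphi(g,c,y)$, where $\varphi$ is a formula and $c$ is a finite vector of real constants.

These functions are analytic. By (F1) and (F2), they form algebras that contain the polynomials and are closed under composition and differentiation. Property (IF), with the constants treated as variables, gives local inverses and reciprocals. If $\psi\in\mathcal C(O)$ vanishes on $\{y_1=a\}$, then near this hyperplane

$$\frac{\psi(y)}{y_1-a}=\int_0^1\partial_1\psi\big(a+t(y_1-a),y_2,\dots\big)\,dt.$$

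The quotient lies in $\mathcal C$ near the hyperplane by (F3), and elsewhere by taking a reciprocal. So resolution of singularities applies to $G$.

Centre the resulting coordinates at any point of the compact set $\pi^{-1}(K)$. On a small cube $[-r,r]^d$ with $r$ rational, $\pi$ is given by a single formula with constants. The zero set of $G\circ\pi$ in this cube is a union of sections $\{y_i=0\}$. The interiors of finitely many such cubes cover $\pi^{-1}(K)$. Therefore $Z\cap K$ is covered by the images of finitely many maps

$$P:Q\to Z,\qquad P(y)=\varphi(g,c,y),$$

where $Q$ is a rational box, possibly of dimension zero.

*Step 2: removal of the constants.* Fix one such map $P$. Among its representations $\varphi(g,c,\cdot)$ on $Q$, choose one in which $c\in\mathbb R^l$ has the smallest length. If $l=0$, nothing remains to be done.

Otherwise, choose a small rational box $Q'$ with $c$ in its interior, such that $\varphi(g,\cdot,\cdot)$ is defined on $Q'\times Q$ and has values in $B$. We claim that

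$$\varphi(g,Q'\times Q)\subset Z. \tag{10}$$

If (10) fails, then by continuity there is a rational $y_0\in Q$ for which

$$\psi(c')=G(\varphi(g,c',y_0))$$

is not identically zero in the interior of $Q'$. This function is analytic and vanishes at $c$, so it has a finite order $\nu\ge1$ there. Some derivative $\psi_1$ of order $\nu-1$ then satisfies $\psi_1(c)=0$ and $\partial_i\psi_1(c)\ne0$ for some $i$.

Since $y_0$ is rational, $\psi_1$ is a formula evaluated at $g$, with no real constants. By (IF), $c_i=\gamma(g,\widehat c)$, where $\gamma$ is a formula and $\widehat c$ consists of the other entries of $c$. Substitution represents $P$ on all of $Q$ with $l-1$ constants. This contradicts minimality and proves (10).

Now regard the constants as variables ranging over $Q'$. The image of the rational box $Q'\times Q$ contains $P(Q)$ and lies in $Z$. ∎

A *candidate* consists of a finite, possibly empty, list of formulas and rational boxes $(\varphi_i,Q_i)$, together with a closed ball $\mathcal V\subset E$. The ball must have rational radius and be centred at a polynomial with rational coefficients. Each $\varphi_i$ must be defined on $\mathcal V\times Q_i$, take values in $B$ there, and be Lipschitz in $h\in\mathcal V$ uniformly on $Q_i$.

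There are countably many candidates. Fix an enumeration, which depends only on $d$ and $R$. For candidate $j$, denote its ball by $\mathcal V_j$ and put

$$\Psi_j(h)=\bigcup_i\varphi_i(h,Q_i).$$

This compact set is Lipschitz in $h\in\mathcal V_j$ for the Hausdorff distance, with some constant $C_j$.

We select the first candidate that fits the data within a slowly decreasing tolerance. This selection principle is an old one in statistics; compare Cover [20].

> **Algorithm 3: Recovery of a zero set**
>
> **Input:** $h\in E$ and $0<\eta<1$. Set $\kappa=1/\log(1/\eta)$.
>
> Find the first $j\le1/\eta$ that passes these tests:
>
> 1. $h\in\mathcal V_j$.
> 2. $|h|\le\kappa$ on $\Psi_j(h)$.
> 3. Every $z\in K$ with $|h(z)|\le\eta$ is within $\kappa$ of $\Psi_j(h)$.
>
> **Output:** $\widehat Z(h,\eta)=\Psi_j(h)$, or the empty set if no index passes.

**Theorem 8.** *For every $g\in E$ there are $C,\eta_1>0$ with the following property. If $0<\eta\le\eta_1$ and $\|h-g\|_E\le\eta$, then $\widehat Z=\widehat Z(h,\eta)$ satisfies*

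$$\sup_{z\in Z\cap K}\operatorname{dist}(z,\widehat Z)+\sup_{z\in\widehat Z}\operatorname{dist}(z,Z)\le C\|h-g\|_E.$$

*Proof.* Call $j$ *correct* if $g\in\mathcal V_j$ and $Z\cap K\subset\Psi_j(g)\subset Z$.

Take the formulas of Theorem 7. Their domains are open, their derivatives are continuous, and the boxes are compact. Hence, for $h$ in a neighbourhood of $g$, they are defined on their boxes, take values in $B$, and have uniformly bounded derivatives in $h$. It follows that there is a correct index $j^*$ with $g$ in the interior of $\mathcal V_{j^*}$.

*The index $j^*$ passes for small $\eta$.* Test 1 holds because $g$ is an interior point. On $\Psi_{j^*}(h)$ we have $|h|\le C\eta\le\kappa$, which is test 2. If $z\in K$ and $|h(z)|\le\eta$, then $|g(z)|\le2\eta$. By (5),

$$\operatorname{dist}(z,\Psi_{j^*}(h))\le C\eta^\theta+C_{j^*}\eta\le\kappa,$$

which is test 3.

*Each fixed incorrect index $j$ fails for small $\eta$, uniformly in $h$.* If $g\notin\mathcal V_j$, then test 1 fails, because $\mathcal V_j$ is closed. So assume $g,h\in\mathcal V_j$. There are two cases.

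- Some $z\in\Psi_j(g)$ has $g(z)\ne0$. Then $\Psi_j(h)$ contains a point within $C_j\eta$ of $z$. For small $\eta$ we have $|h|\ge|g(z)|/2>\kappa$ at this point, so test 2 fails.
- Some $z\in Z\cap K$ lies outside the compact set $\Psi_j(g)$. Then $|h(z)|\le\eta$, while $\operatorname{dist}(z,\Psi_j(h))\ge\operatorname{dist}(z,\Psi_j(g))-C_j\eta>\kappa$ for small $\eta$. So test 3 fails.

Only finitely many indices precede $j^*$. For small $\eta$, the selected index is therefore correct and at most $j^*$. The estimate follows with $C=2\max_{j\le j^*}C_j$. ∎

### 4.4. Global error estimate

We can now prove the main theorem.

**Theorem 9.** *Assume (H), fix $R>0$ and a coarse space, and let $m_\Omega\ge m$. Define*

$$\widehat S_m=U_m\big(\widehat Z(g_m,1/M)\big)\subset\mathcal H_m.$$

*There are $C$ and $m_0$ such that, for every $m\ge m_0$, with probability at least $1-\exp(-c\log^2m)$,*

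$$\operatorname{err}_R(\widehat S_m)\le C\left(\frac{\log^{2n+4}m}{m}\right)^{k/n}.$$

*The constants $C$ and $m_0$ depend on the problem, on $R$ and on the coarse space. The event can be taken to be $\mathcal G_m$, which does not depend on $f$, $\lambda$ or $R$.*

*Proof.* On $\mathcal G_m$, Theorem 5 gives $\|g_m-g\|_E\le CM^{-k}\le1/M$ for large $m$. By Theorem 8, every point of $Z\cap K$ is within $CM^{-k}$ of $\widehat Z$, and every point of $\widehat Z$ is within $CM^{-k}$ of $Z$. For $z,\widehat z\in B$,

$$\|U_m(\widehat z)-U(z)\|\le CM^{-k}+C|\widehat z-z|.$$

The inclusions (4) now bound both terms of $\operatorname{err}_R$ by $CM^{-k}$. ∎

**Remark.** The construction needs no initial guess and no knowledge of multiplicities or of $\theta$. Apart from the sampled functions $f(x_i,\cdot)$, it uses only the smoothness $k$ and the bound $\Lambda$. The logarithm comes entirely from Section 3: any linear solver satisfying (8) gives the error $CM^{-k}$.

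**Remark.** The same proof covers bifurcation diagrams. Replace $z$ by $(\lambda,z)$, choose $\Lambda$ for all complex $|\lambda|\le R+2$, and append a zero component to $g$. All solution pairs with $\lambda^2+\|u\|^2\le R^2$ are then recovered at the rate of Theorem 9, including those at bifurcation points of any type.

## 5. Examples

The following examples are analytical. We take $\lambda=1$, and $(\lambda_1,\psi_1)$ denotes the first Dirichlet eigenpair, with $\psi_1>0$ and $\|\psi_1\|=1$. A *method* is any measurable rule that produces a set of functions from the neurons, the sampling points and the functions $f(x_i,\cdot)$.

**Example 1 (a small residual does not give the full order).** Let $f=\lambda_1s-s^p$ with $p\ge3$ odd. Testing (1) with $u$ shows that $S=\{0\}$. For $0<t\le1$ and large $m$, (8) shows that the network $v=tT_m(\lambda_1\psi_1)$ satisfies

$$\|v\|\ge t/2,\qquad L^{1/2}\le C(M^{-k}+t^p).$$

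With $t=M^{-k/p}$, the loss is $O(M^{-2k})$ but the error is at least $\frac12M^{-k/p}$. The exponent $\theta$ in Theorem 4 is therefore at most $1/p$.

**Example 2 (the exponent $k/n$ is optimal).** Let $f=a(x)$, so that $S=\{Ta\}$. Choose $2m$ disjointly supported bumps at scale $m^{-1/n}$, normalized in $L^2$. Let $a$ be their sum with independent random signs. Then $\|a\|_{H^k}\le Cm^{k/n+1/2}$.

The $L^2$ distance from $a$ to a space of dimension at most $m$ has mean square at least $m$, and it never exceeds $\sqrt{2m}$. Its mean is thus at least $\sqrt{m/2}$. Applying this to $\Delta\mathcal H_m$ shows that the seminorm

$$a\mapsto\mathbb E\operatorname{dist}(Ta,\mathcal H_m)$$

has norm at least $cm^{-k/n}$ on $H^k$.

Let $\alpha>k/n$. By the uniform boundedness principle, there is a fixed $a\in H^k$ for which this mean distance is not $O(m^{-\alpha})$. The distance is at most $\|Ta\|$, so it cannot be $O(m^{-\alpha})$ with high probability either.

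**Example 3 (the constants must depend on $f$).** Let $f=\lambda_1s+s^2+a(x)$ with smooth $a\ge0$. Testing with $\psi_1$ gives $S=\{0\}$ if $a=0$, and $S=\emptyset$ otherwise. For a given sample size, take $a\ne0$ with arbitrarily small norm and support. The two problems then give identical data with probability arbitrarily close to one. No method can therefore satisfy Theorem 9 with $m_0$ uniform over a neighbourhood of $\lambda_1s+s^2$.

**Example 4 (no rate holds for smooth nonlinearities).** Fix a method, its sample sizes, and a positive sequence $\gamma_m\to0$. Choose increasing $m_j$ with $\gamma_{m_j}\le4^{-j}$. Let $\chi_j$ be smooth, positive on $I_j=(2^{-j-1},2^{-j})$, and zero elsewhere.

Choose nonzero smooth $b_j\ge0$ supported in a fixed compact subset of $\Omega$. Take the support of $b_j$ so small that the sample at stage $m_j$ misses it with probability at least $\frac12$. Scale $b_j$ so that $b_j(x)\chi_j(s/\psi_1(x))$ has $C^j$ norm at most $2^{-j}$. For $\beta\in\{0,1\}^{\mathbb N}$, the function

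$$f_\beta(x,s)=\lambda_1s+\sum_{j\ge1}\beta_jb_j(x)\chi_j(s/\psi_1(x))$$

is $C^\infty$. Testing with $\psi_1$ shows that the sum vanishes along any solution. Hence

$$S=\Big\{t\psi_1:\ t\notin\bigcup_{\beta_j=1}I_j\Big\}.$$

Let $t_j$ be the midpoint of $I_j$. If $\beta_j=0$, then $t_j\psi_1\in S_1$. If $\beta_j=1$, its distance from $S$ is $2^{-j-2}$. When the sample misses the support of $b_j$, the output does not depend on $\beta_j$, so $\operatorname{err}_1\ge2^{-j-3}$ for at least one of the two values.

With independent fair bits $\beta_j$, this error occurs at stage $m_j$ with probability at least $\frac14$. By Fatou's lemma, some fixed $\beta$ satisfies

$$\limsup_{j\to\infty}\ \mathbb P\big(\operatorname{err}_1(\widehat S_{m_j})\ge2^{j-3}\gamma_{m_j}\big)\ge\tfrac14.$$

Thus no rate holds for all smooth nonlinearities, even with constants depending on $f$.

## 6. Conclusion

For polynomial and entire nonlinearities, degeneracy does not lower the order of accuracy attainable by randomized neural networks. With as many sampling points as neurons, every bounded part of the solution set is recovered at the rate $m^{-k/n}$ up to logarithms, which is the rate of the linear Poisson problem. For isolated solutions, the refinement uses only singular value decompositions and Gauss–Newton steps. For singular sets of positive dimension, it remains open whether the search in Algorithm 3 can be replaced by an efficient procedure.
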